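# Damping and tremor in frugal linear control

Claude

*Autonomous unpublished manuscript*

**Significance.** A controller that pays for information prefers actions that are only loosely tied to the state. A linear controller with no noise source must produce this looseness by recirculating small disturbances. For broad classes of linear plants that need feedback to stay stable, we show that this removes all damping as the price of information rises. With one actuator and a growing mode, the resulting tremor has frequencies that can be computed from the plant alone. When the plant also has no neutral modes, internal noise restores a stability margin at no cost.

**Abstract.** Frugal control charges an agent for the information its memory holds about the state, and it produces families of equally good strategies. We ask where these strategies put the closed-loop poles. We study linear time-invariant agents of any order on controllable linear–Gaussian plants with invertible dynamics. Suppose that the plant has no decaying mode, or has one input and a growing mode. We prove that if a noise-free agent holds $\epsilon$ nats more than the least information needed for stabilization, then the squared moduli of all its closed-loop poles multiply to at least $1-c\epsilon$. The constant does not depend on the size of the memory. As the price of information grows, every pole of every optimal noise-free agent therefore approaches the unit circle. The same conclusion holds for generic unstable plants with several inputs and generic action costs. For a single-input plant with a growing mode, we find the limiting poles and action spectra of the optimal first-order agents in closed form. They depend on neither costs nor noise. In all these cases, a memoryless agent with internal noise is also optimal at high prices. If the plant has no neutral mode, that agent keeps a fixed stability margin.

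**Keywords:** frugal control | stability margin | internal noise | line spectral pairs

---

A controller can hold a system near its target on average and still be close to failure. Average costs record how large the fluctuations are. They do not record how fast a disturbance dies out, or how far the plant can change before the loop becomes unstable. This distinction matters for the theory of frugal control introduced by Olivos-Castillo, Schrater and Pitkow (1), in which an agent pays for state deviations, for effort, and for the mutual information between its belief and the state. When information is expensive, they find a family of equally good controllers indexed by an orthogonal matrix. Some members move smoothly and are called *serene*. Others keep reversing direction and are called *reactive*. The authors propose using this freedom to gain robustness. This raises a question that their loss does not answer directly: how much damping can any of these controllers have, and at what frequencies does the loop ring?

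Earlier work determines how much information stabilization takes. The minimum rate is the sum of the logarithms of the unstable eigenvalue moduli (2, 3). Over a Gaussian channel, the state feedback that needs the least signal-to-noise ratio reflects those eigenvalues into the unit disc (4; see also 5). Rationally inattentive control (6) and minimum-information control (7) optimize randomized policies, and Fox and Tishby also charge for a noisy memory channel (8). In these models the noise of the channel or policy can supply fresh randomness. The controllers of ref. 1 have no such source. Their orthogonal freedom has a counterpart in covariance assignment (9), which does not involve a price on information. Doyle showed by example that optimal linear–quadratic–Gaussian controllers can have arbitrarily small margins (10). None of these works bounds the damping of every noise-free controller by the information it stores.

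Here we give such a bound and derive three principles for linear agents, under assumptions stated below. First, an agent near the information minimum can have appreciable damping only if it generates noise. Second, at high prices all optimal noise-free agents are nearly undamped, whatever their order, although a noisy agent without memory achieves the same loss. Third, with one input and a growing mode, the two optimal first-order agents oscillate at interlacing frequencies fixed by the eigenvalues of the plant. These frequencies are the line spectral pairs of speech coding (11), and the action spectra are Clark measures (12).

## Results

### Agents near the information floor

The state $s_t\in\mathbb R^n$, action $a_t\in\mathbb R^m$ and observation $o_t$ obey the model of ref. 1:

$$s_t=Ds_{t-1}+Ea_{t-1}+w_{t-1},\qquad o_t=s_t+v_t .$$

The noises $w$ and $v$ are independent, white and Gaussian, with covariances $Q\succ0$ and $R\succ0$. Throughout, $D$ is invertible, $E$ has full column rank, and $(D,E)$ is controllable. Exact sampling of a continuous-time linear plant always gives an invertible $D$.

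An *agent* has a memory $b_t\in\mathbb R^p$ of any finite order $p$, with

$$b_t=\Phi b_{t-1}+\Psi o_t+\nu_t,\qquad a_t=Lb_t .$$

Here $\nu$ is independent white Gaussian internal noise of covariance $Z\succeq0$. The agent is *noise-free* if $Z=0$; its sensor is still noisy. The filters of ref. 1 are noise-free agents, as are their input–output forms $a_t=\Phi a_{t-1}+\Psi o_t$.

The vector $(s_t,b_t)$ has transition matrix

$$M=\begin{bmatrix}D&EL\\ \Psi D&\Phi+\Psi EL\end{bmatrix}
=\begin{bmatrix}I&0\\ \Psi&\Phi\end{bmatrix}\begin{bmatrix}D&EL\\0&I\end{bmatrix}. \tag{1}$$

Its eigenvalues $\mu_1,\dots,\mu_{n+p}$ are the *poles*, and we write $\chi(z)=\det(zI-M)$. As in ref. 1, an agent is *admissible* if its poles lie in the open unit disc and the stationary covariance $\Sigma$ of $(s_t,b_t)$ is positive definite. Its *total damping* is the sum of the decay rates of its poles:

$$\gamma=\sum_{j}\log\frac1{|\mu_j|}.$$

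Let $\mathcal I=\mathcal I(s_t;b_t)$ be the stationary mutual information in nats. The loss is

$$\mathcal L=\operatorname{Tr}(C_s\Sigma_s)+\operatorname{Tr}(C_a\Sigma_a)+C_b\,\mathcal I ,$$

where $\Sigma_s$ and $\Sigma_a$ are the state and action covariances, $C_s\succ0$, $C_a\succeq0$, and $C_b>0$ is the price of information. An *optimal* agent minimizes $\mathcal L$ over admissible agents of all orders, with or without internal noise.

We will let $C_b\to\infty$. Multiplying all noise covariances by $\theta$ has the same effect on the optimal gains as dividing $C_b$ by $\theta$. This limit therefore also describes any fixed price in an increasingly quiet world.

Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $D$. We call an eigenvalue *growing*, *neutral* or *decaying* according as its modulus is greater than, equal to or less than 1. The matrix $D$ is *hyperbolic* if it has no neutral eigenvalue. The familiar information floor (2–5) and the agent's *excess* over it are

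$$H=\sum_{|\lambda_i|>1}\log|\lambda_i|,\qquad \epsilon=\mathcal I-H .$$

Define the reflected eigenvalues by $\alpha_i=1/\bar\lambda_i$ if $\lambda_i$ is growing and $\alpha_i=\lambda_i$ otherwise, and put

$$q(z)=\prod_{i}(z-\alpha_i),\qquad q^*(z)=z^nq(1/z).$$

We consider three classes of problems.

- **(A)** $D$ has no decaying eigenvalue. An example is a drag-free drone linearized at hover.
- **(B)** There is one input, and $D$ has a growing eigenvalue. An example is the cart pole.
- **(C)** $D$ is hyperbolic, it has a growing eigenvalue, and its decaying eigenvalues are simple. The matrix $C_a$ lies outside a Lebesgue-null set determined by $D,E,Q,C_s$ (Lemma 6).

### Principles of damping under costly information

#### Damping requires noise

Let $N=\operatorname{Cov}(b_t\mid s_t)$ be the variability of the memory that the state does not explain. Then $N^{-1}Z$ measures the share of this variability that the agent generates afresh at each step.

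**Theorem 1.** *Assume (A) or (B). There is a constant $c$, depending only on $D,E,Q,R$, such that every admissible agent of every order satisfies*

$$0\le\det(I-N^{-1}Z)-\prod_{j=1}^{n+p}|\mu_j|^2\le c\,\epsilon . \tag{2}$$

*In particular, a noise-free agent has $\prod_j|\mu_j|^2\ge1-c\epsilon$. Under (A), the upper bound in Eq. 2 can be replaced by*

$$\big[1+\kappa(1+\|D\|)^2\big](e^{2\epsilon}-1),\qquad \kappa=\|R\|\,\|Q^{-1}\| .$$

No optimality is assumed. For a noise-free agent near the floor, all $n+p$ poles share one damping budget of size $O(\epsilon)$, and extra memory does not enlarge it. Under (B) the plant may have well-damped modes of its own, and the agent removes their damping too.

Small damping also limits robustness. By Eq. 1, $\det M=\det D\,\det\Phi$. An agent with finite total damping $\gamma$ therefore fails to stabilize any plant $(D',E')$ with

$$|\det D'|\ge e^{\gamma}|\det D|. \tag{3}$$

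For example, it fails on $D'=e^{\gamma/n}D$.

#### Equal loss, unequal margins

**Theorem 2.** *Assume (A), (B) or (C), and let $C_b$ be sufficiently large. Limits are taken as $C_b\to\infty$, uniformly over the agents concerned.*

*(a) Optimal noise-free agents exist. For all of them, of any order, $\gamma\to0$, and the distance from each $\alpha_i$ to the convex hull of the poles tends to zero. If $D$ is hyperbolic, $\gamma$ lies between two positive constant multiples of $C_b^{-1/2}$.*

*(b) Every optimal agent has a memoryless twin $b_t=Ko_t+\nu_t$ with the same $L$ and $\Sigma$, which is therefore also optimal. The twin has $p$ poles at zero, and its other poles tend to $\alpha_1,\dots,\alpha_n$. If $D$ is hyperbolic, the twin stabilizes every plant in a neighborhood of $(D,E)$ that does not depend on $C_b$.*

*(c) There are optimal agents with $L$ injective. For each of them, the noise-free agents with the same $L$ and $\Sigma$ form a family indexed by all $\Theta\in O(p)$. For Haar-distributed $\Theta$,*

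$$\mathbb E_\Theta\,\chi_\Theta(z)-z^pq(z)\to0 \tag{4}$$

*coefficientwise. On one of the two components of $O(p)$, every member has a real pole that tends to $-1$.*

The parametrization in (c) is that of ref. 1. Its members may differ in sensitivity, as that paper reports, but by (a) and Eq. 3 the stability margin vanishes for all of them. Half of the family has a mode that changes sign at every step and barely decays, which is the pattern described there as reactive.

The weakly damped modes cannot all be slow drifts. If $D$ has a real eigenvalue $\lambda>1$, the convex hull statement forces a pole at an angle of at least $\arccos(1/\lambda)-o(1)$. The scalar example below attains this angle.

Part (b) shows that memory is not needed for inference at these prices. A noise-free agent needs it to make its actions vary in ways that the state does not explain. Internal noise does the same job at the same loss.

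#### The plant sets the tremor

With one input the family has two members, and we can identify their limits. Let $k$ be the number of eigenvalues of $D$ that are not neutral. Let $\mathcal B=q/q^*$, with common factors cancelled.

**Theorem 3.** *Assume (B). For large $C_b$, optimal agents of the form $a_t=\Phi a_{t-1}+\Psi o_t$ exist. They come in pairs with a common $\Sigma$, and $\chi(0)$ has opposite signs on the two members of a pair. Label the members by this sign. As $C_b\to\infty$,*

$$\chi_\pm(z)\to zq(z)\pm q^*(z). \tag{5}$$

*The gains $\Phi_\pm$ and $\Psi_\pm$ converge to limits that depend only on $(D,E)$, with $\Phi_\pm\to\pm(-1)^{n+1}/\det D$.*

*The sets $\Lambda_\pm=\{\zeta:\zeta\mathcal B(\zeta)=\mp1\}$ each consist of $k+1$ points of the unit circle, and they interlace. The power spectrum of the action, normalized to total mass one, converges weakly to*

$$\sum_{\zeta\in\Lambda_\pm}\pi_\zeta\,\delta_\zeta,\qquad
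\pi_\zeta=\Big(1+\sum_{|\alpha_i|<1}\frac{1-|\alpha_i|^2}{|\zeta-\alpha_i|^2}\Big)^{-1}. \tag{6}$$

None of these limits involves $Q$, $R$, $C_s$ or $C_a$. The two polynomials in Eq. 5 are Itakura's line spectral pair for $q$ (11). The measures in Eq. 6 are Clark measures of the Blaschke product $z\mathcal B(z)$ (12).

### Two worked examples

#### Scalar balancing

For a scalar plant with $D>1$, the limits in Eq. 5 are $z^2-(2/D)z+1$ and $z^2-1$. The serene agent rings at the angle $\arccos(1/D)$. The reactive agent combines a slow drift with a reversal at every step.

The effect is already strong when the agent holds 3% more information than the floor. Take $D=2$, $E=Q=R=C_s=1$, $C_a=0$ and $C_b=1200$. The three agents below are all optimal, and each holds 1.03 bits against a floor of 1 bit. The entries are rounded from exact values derived in Methods.

| Agent | $\Phi$ | $\Psi$ | $Z$ | Poles | Stability is lost when $D$ rises to |
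|---|---|---|---|---|---|
| Serene | $0.458$ | $-1.52$ | $0$ | modulus $0.957$, angle $\pm60.7^\circ$ | $2.18$ |
| Reactive | $-0.458$ | $-1.52$ | $0$ | $0.968,\ -0.946$ | $2.04$ |
| Noisy twin | $0$ | $-1.52$ | $15.93$ | $0.48,\ 0$ | $2.52$ |

#### Cart pole

A frictionless cart pole, linearized and sampled at interval $\Delta$, has eigenvalues $1,1,\alpha,1/\alpha$. Here $\alpha=e^{-\rho\Delta}$, and $\rho$ is the rate at which the pole falls. The limits in Eq. 5 factor as

$$(z-1)^2(z\pm1)(z^2-2z\cos\omega_\pm+1),$$

where

$$\sin\frac{\omega_+}2=\frac{1-\alpha}2,\qquad \cos\frac{\omega_-}2=\frac{1+\alpha}2 .$$

The $+$ agent is reactive. In the limit it puts a fraction $(1+\alpha)/(3-\alpha)$ of its action power into step-by-step reversals, and the rest into a sway at $\omega_+$. The $-$ agent is serene. It puts a fraction $2(1+\alpha)/(3+\alpha)$ into an oscillation at $\omega_-$, and the rest into drift. For short sampling intervals both fractions are close to one, and $\omega_+\approx\rho\Delta$ and $\omega_-\approx2\sqrt{\rho\Delta}$.

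## Discussion

The frugal loss depends only on the joint distribution of state and memory at a single time, so it cannot tell how the variability of the memory is produced. For the hyperbolic plants in our classes, two ways of producing it have the same loss and very different dynamics. Recirculating disturbances leaves a stability margin of $O(C_b^{-1/2})$, whereas generating noise leaves a fixed margin. A designer who wants both frugality and robustness should therefore enlarge the orthogonal family to include noisy agents.

Human stick balancing appears to operate near a stability boundary (13), and adaptive control with short memory has been proposed as one cause of such criticality (14). Our results supply a different mechanism, which needs no adaptation. They also suggest a test. In the setting of Theorem 3, the limiting frequencies depend on the plant and the update interval, but not on task incentives or sensory noise. We do not claim that this mechanism explains any existing data.

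The results have several limits. Optimality is among linear time-invariant agents, and nonlinear or time-varying agents may have other ways to create variability. Theorem 1 holds at every information level, but Theorems 2 and 3 are asymptotic. Multi-input plants with both decaying and neutral modes are not covered.

Some restriction on the plant is necessary. If $D$ is singular, then $M$ always has a pole at zero. If $D=\operatorname{diag}(2,\tfrac12)$ and $E=Q=R=I$, an agent can approach the floor while ignoring the second coordinate, and the pole at $\tfrac12$ stays where it is.

## Methods

In all three classes, $D$ has an eigenvalue of modulus at least one. We write $d(z)=\det(zI-D)$ and $G(z)=(zI-D)^{-1}E$. Angle brackets $\langle\cdot\rangle$ denote the average over the unit circle, and a star on a vector or matrix denotes the conjugate transpose. A matrix is *stable* if its eigenvalues lie in the open unit disc.

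### From agents to designs

Call a centered Gaussian vector $(s,a)$ *balanced* if $s'=Ds+Ea+w$ has the same covariance as $s$, where $w\sim\mathcal N(0,Q)$ is independent. A *design* is a matrix $L$ together with a centered Gaussian vector $(s,b)$ of covariance $\Sigma\succ0$ such that $(s,Lb)$ is balanced. Every admissible agent gives a design, and $\mathcal I$, $\epsilon$ and $\mathcal L$ depend only on that design.

Any balanced $(s,a)$ with finite mutual information gives a design: let $b$ be the coordinates of $a$ in the range of $\Sigma_a$. This range is nonzero because $D$ is not stable. The resulting $L$ is injective, so $p\le m$. We call designs with injective $L$ *reduced*. Replacing a design by the reduced design of $(s,Lb)$ preserves the quadratic costs and does not increase $\mathcal I$.

For a design, regress $b$ on the present state and on the next state:

$$b=Ks+\eta,\qquad b=K's'+r .$$

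Put $N=\operatorname{Cov}\eta$, $F=\operatorname{Cov}r$ and $P=\operatorname{Cov}(s\mid b)$. Put also

$$P'=\operatorname{Cov}(s'\mid b)=DPD^\top+Q\preceq\Sigma_s .$$

These four matrices are positive definite. The diagonal blocks of $\Sigma^{-1}$ are $P^{-1}$ and $N^{-1}$, and standard Gaussian identities give

$$e^{2\mathcal I}=\frac{\det\Sigma_s}{\det P}=\frac{\det\Sigma_b}{\det N},\qquad K^\top N^{-1}K=P^{-1}-\Sigma_s^{-1}. \tag{7}$$

The eigenvalues of $\Sigma_s^{-1}P$ lie in $(0,1]$ and multiply to $e^{-2\mathcal I}$. The same is true of $\Sigma_b^{-1}N$. Hence

$$P\succeq e^{-2\mathcal I}\Sigma_s,\qquad N\succeq e^{-2\mathcal I}\Sigma_b . \tag{8}$$

With $A=D+ELK$, balance reads

$$\Sigma_s=A\Sigma_sA^\top+ELNL^\top E^\top+Q, \tag{9}$$

so $A$ is stable. Reducing a design does not change $A$.

The *auxiliary process* of a design is the stationary solution of

$$s_{t+1}=As_t+EL\eta_t+w_t,\qquad b_t=Ks_t+\eta_t,$$

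where $\eta_t\sim\mathcal N(0,N)$ is white and independent of $w$. Its one-time covariance is $\Sigma$. Let $Y$ be the spectral density of $\Sigma_b^{-1/2}b_t$ in this process, so that $\langle Y\rangle=I$.

### Approaching the information floor

The next two lemmas adapt the Bode-integral arguments of refs. 4 and 5 to the form we need.

**Lemma 1.** *Every design has $\epsilon\ge0$. Along any sequence of designs with $\epsilon\to0$, we have $\det(zI-A)\to q(z)$. If the designs are reduced, then also $\langle\|Y-I\|\rangle\to0$.*

*Proof.* Put $q_A(z)=\det(zI-A)$. The transfer function from $\eta$ to $b$ is $I+K(zI-A)^{-1}EL$, and its determinant is $d/q_A$. Dropping the contribution of $w$ and using Eq. 7 gives

$$\log\det Y\ge g:=\log|d/q_A|^2-2\mathcal I .$$

By Jensen's formula, $\langle g\rangle=2H-2\mathcal I=-2\epsilon$. Let $\phi(x)=x-1-\log x\ge0$. Since $\langle Y\rangle=I$,

$$\langle\operatorname{Tr}\phi(Y)\rangle+\langle\log\det Y-g\rangle=2\epsilon .$$

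Both integrands are nonnegative, so $\epsilon\ge0$.

Now let $\epsilon\to0$. We may assume that the designs are reduced, so $p\le m$. For each $t>0$ there is a constant $c_t$ with $|x-1|\le t+c_t\phi(x)$ for all $x>0$. Thus $Y\to I$ in $L^1$, and then $g\to0$ in measure.

The polynomials $q_A$ are monic with roots in the unit disc, so they form a bounded set. Any limit point $q_\infty$ satisfies $|q_\infty|=e^{-H}|d|=|q|$ on the circle. A monic polynomial of degree $n$ with roots in the closed disc is determined by its modulus on the circle. Hence $q_\infty=q$. ∎

**Lemma 2.** *There are designs with arbitrarily small $\epsilon$.*

*Proof.* Let $S$ be the stabilizing Riccati solution for the regulator with state weight $\theta I\succ0$ and action weight $I$. Put $\Gamma=I+E^\top SE$, $K=-\Gamma^{-1}E^\top SD$ and $A=D+EK$. We use three standard facts (15). The matrix $A$ is stable, $S=A^\top SA+K^\top K+\theta I$, and almost everywhere on the circle

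$$(I-KG)^*\Gamma(I-KG)=I+\theta G^*G .$$

Since $\det(I-KG)=q_A/d$, Jensen's formula gives

$$\log\det\Gamma=2H+\langle\log\det(I+\theta G^*G)\rangle .$$

The integrand has at most logarithmic singularities, so the last term tends to zero with $\theta$ by dominated convergence.

Take the stationary design with $b=a=Ks+\eta$ and $N=\sigma\Gamma^{-1}$. By Eq. 9,

$$\operatorname{Tr}\Sigma_a\le\operatorname{Tr}N+\operatorname{Tr}[(S-A^\top SA)\Sigma_s]=m\sigma+\operatorname{Tr}(SQ).$$

The arithmetic–geometric mean inequality and Eq. 7 give

$$2\mathcal I\le\log\det\Gamma+m\log\Big(1+\frac{\operatorname{Tr}(SQ)}{m\sigma}\Big).$$

Let $\sigma\to\infty$ and then $\theta\to0$. ∎

### Proving the damping law

We first show that a small excess forces a large uncertainty $P$ in every direction. We then show that large uncertainty limits damping.

Choose a real matrix $T$ of full row rank with $TD=D_uT$, where $D_u$ carries exactly the growing and neutral eigenvalues of $D$. Under (A), take $T=I$. Write $E_u=TE$, $Q_u=TQT^\top$, $P_u=TPT^\top$ and $\Sigma_u=T\Sigma_sT^\top$.

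**Lemma 3.** *Every design satisfies*

$$\operatorname{Tr}(\Sigma_u^{-1}Q_u)\le\operatorname{Tr}\big[(D_uP_uD_u^\top)^{-1}Q_u\big]\le e^{2\epsilon}-1, \tag{10}$$

$$P\succeq\frac{e^{-2(n+1)\mathcal I}}{n}\sum_{j=0}^{n-1}D^jE\,\Sigma_a\,(D^jE)^\top . \tag{11}$$

*Under (A) or (B), there is a constant $c_1$, depending only on $D,E,Q$, such that $\|P^{-1}\|\le c_1\epsilon$ whenever $\epsilon\le1$.*

*Proof.* From $P'\preceq\Sigma_s$ we get $\Sigma_u\succeq D_uP_uD_u^\top+Q_u$, which gives the first inequality in Eq. 10. Since $|\det D_u|=e^H$,

$$2\mathcal I\ge2\mathcal I(Ts;b)=\log\frac{\det\Sigma_u}{\det P_u}\ge2H+\log\det\big[I+(D_uP_uD_u^\top)^{-1}Q_u\big].$$

The second inequality follows because $\prod_i(1+x_i)\ge1+\sum_ix_i$ for $x_i\ge0$.

Eqs. 8 and 9 give $\Sigma_s\succeq e^{-2\mathcal I}E\Sigma_aE^\top$. Also $\Sigma_s\succeq DPD^\top\succeq e^{-2\mathcal I}D\Sigma_sD^\top$. Iterating,

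$$\Sigma_s\succeq e^{-2n\mathcal I}D^jE\,\Sigma_a(D^jE)^\top\qquad(0\le j<n).$$

Averaging over $j$ and applying Eq. 8 once more gives Eq. 11.

Under (A), the last claim follows directly from Eq. 10. Under (B), take a left eigenvector $y^*D=\lambda y^*$ with $|\lambda|>1$. It lies in the complex row space of $T$, so Eq. 10 bounds $\mathbb E|y^*s|^2$ below by a constant multiple of $1/\epsilon$. In mean-square norm, balance gives

$$\|y^*s\|=\|y^*s'\|\ge\|\lambda y^*s+y^*Ea\|\ge|\lambda|\,\|y^*s\|-|y^*E|\,\|a\| .$$

So the scalar $\Sigma_a$ is also at least a constant multiple of $1/\epsilon$. Eq. 11, controllability and $\mathcal I\le H+1$ finish the proof. ∎

**Lemma 4.** *Every admissible agent satisfies*

$$0\le\det(I-N^{-1}Z)-|\det M|^2\le\operatorname{Tr}(P'^{-1}Q)+\Big(\sqrt{\operatorname{Tr}(P'^{-1}R)}+\sqrt{\operatorname{Tr}(P^{-1}R)}\Big)^2. \tag{12}$$

*If the agent is noise-free, then also $2\gamma\ge\operatorname{Tr}(\Sigma_s^{-1}Q)$.*

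*Proof.* Let $J=\left[\begin{smallmatrix}I\\ \Psi\end{smallmatrix}\right]$ and $J_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. Stationarity reads

$$\Sigma=M\Sigma M^\top+\Upsilon+\operatorname{diag}(0,Z),\qquad \Upsilon=JQJ^\top+(J-J_0)R(J-J_0)^\top. \tag{13}$$

Put $V_1=I-\Sigma^{-1/2}\operatorname{diag}(0,Z)\Sigma^{-1/2}$ and $V_2=\Sigma^{-1/2}\Upsilon\Sigma^{-1/2}$. Then $0\preceq V_1-V_2\preceq V_1\preceq I$, and

$$\det V_1=\det(I-N^{-1}Z),\qquad\det(V_1-V_2)=|\det M|^2 .$$

The difference of these determinants is $\int_0^1\operatorname{Tr}[\operatorname{adj}(V_1-tV_2)V_2]\,dt$. The adjugate lies between $0$ and $I$, so the difference lies between $0$ and $\operatorname{Tr}V_2$.

It remains to bound $\operatorname{Tr}V_2$. The prediction error $s_t-\mathbb E[s_t\mid b_{t-1}]$ has covariance $P'$ and is independent of $(b_{t-1},v_t,\nu_t)$. The vector $(s_t,b_t)$ equals $J$ times this error plus a function of those three variables. Hence $\Sigma\succeq JP'J^\top$, or equivalently

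$$J^\top\Sigma^{-1}J\preceq P'^{-1}.$$

Also $J_0^\top\Sigma^{-1}J_0=P^{-1}$. Eq. 12 now follows from the triangle inequality applied to the second term of

$$\operatorname{Tr}V_2=\|\Sigma^{-1/2}JQ^{1/2}\|_F^2+\|\Sigma^{-1/2}(J-J_0)R^{1/2}\|_F^2 .$$

If $Z=0$, then $2\gamma=-\log\det(I-V_2)\ge\operatorname{Tr}V_2$. Since $\Sigma^{-1}\succeq\operatorname{diag}(\Sigma_s^{-1},0)$, the first term of $\operatorname{Tr}V_2$ is at least $\operatorname{Tr}(\Sigma_s^{-1}Q)$. ∎

*Proof of Theorem 1.* Since $P'\succeq DPD^\top$ and $D$ is invertible, the right side of Eq. 12 is at most $c_2\|P^{-1}\|$, where $c_2$ depends only on $D,Q,R$. Lemma 3 gives Eq. 2 for $\epsilon\le1$. For $\epsilon>1$ it holds with any $c\ge1$, because the middle expression is at most one.

Under (A), put $t=\operatorname{Tr}[(DPD^\top)^{-1}Q]$, so that $t\le e^{2\epsilon}-1$ by Eq. 10. We have $R\preceq\kappa Q$ and $DRD^\top\preceq\kappa\|D\|^2Q$. The three traces in Eq. 12 are therefore at most $t$, $\kappa t$ and $\kappa\|D\|^2t$, which gives the explicit bound. ∎

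### Optimal designs at a high price

Minimize $\mathcal L$ over balanced Gaussian vectors $(s,a)$, with information $\mathcal I(s;a)$. Balance is a closed condition on the covariance, and mutual information is lower semicontinuous. A bound on the loss bounds $\Sigma_s$, and then bounds $\Sigma_a$ because $Ea=s'-Ds-w$. The minimum $\mathcal L^*$ is therefore attained.

By reduction, $\mathcal L^*$ is also the least loss of any design, and a reduced design attains it. We call any design with this loss *optimal*. Comparison with the fixed designs of Lemma 2 shows that $\epsilon\to0$ uniformly over optimal designs as $C_b\to\infty$.

For the next two lemmas, let $D$ be hyperbolic and put $\delta=C_b^{-1/2}$. For $W\succeq0$ define

$$X(W)=\sum_{j\ge1}D_u^{-j}E_uW(D_u^{-j}E_u)^\top=T\langle GWG^*\rangle T^\top,$$

$$f(W)=\operatorname{Tr}\big[(C_a+\langle G^*C_sG\rangle)W\big]+\tfrac12\operatorname{Tr}\big[X(W)^{-1}Q_u\big].$$

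Set $f(W)=\infty$ if $X(W)$ is singular.

**Lemma 5.** *Over optimal designs, $\epsilon/\delta$, $\delta\Sigma_s$ and $\delta\Sigma_a$ stay bounded as $\delta\to0$. Every limit point of $\delta\Sigma_a$ minimizes $f$ over $W\succeq0$.*

*Proof.* We first claim that, along any sequence of designs with $\delta\to0$,

$$\epsilon\to0\ \text{ and }\ \delta\Sigma_a\to W\quad\Longrightarrow\quad\delta\Sigma_s\to\langle GWG^*\rangle. \tag{14}$$

In the auxiliary process of the reduced design, $s=G(z)a+(zI-D)^{-1}w$. Both filters are bounded on the circle, and the second term has fixed variance. By Lemma 1, $\delta$ times the spectral density of $a$ tends to $W$ in $L^1$. This proves Eq. 14.

*Upper bound.* Fix $W\succ0$. Then $X=X(W)\succ0$ by controllability. Take independent vectors $u'\sim\mathcal N(0,X)$ and $a\sim\mathcal N(0,W)$, and set $u=D_u^{-1}(u'-E_ua)$. Then $\operatorname{Cov}u=X$ and $\mathcal I(u;a)=H$. The regression of $a$ on $u$ has gain

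$$K_u=-WE_u^\top D_u^{-\top}X^{-1}$$

and a residual covariance $N_0\succ0$ with $\det W/\det N_0=e^{2H}$. Put $A_u=D_u+E_uK_u$. From $D_uXD_u^\top=X+E_uWE_u^\top$ we obtain

$$A_u=XD_u^{-\top}X^{-1},\qquad K_u^\top W^{-1}K_u=X^{-1}-A_u^\top X^{-1}A_u .$$

In particular, $A_u$ is stable. Since $u'=D_uu+E_ua$, we also have $X=A_uXA_u^\top+E_uN_0E_u^\top$.

Now apply the feedback $a=K_uTs+\eta$ to the plant, with $\operatorname{Cov}\eta=N_0/\delta$. The closed loop acts as $D$ on $\ker T$, where $D$ is stable, and as $A_u$ on the quotient. It is therefore stable. The stationary design has $\Sigma_u=X/\delta+V$, where $V=A_uVA_u^\top+Q_u$. Thus $\delta\Sigma_a=W+\delta K_uVK_u^\top$, and Eq. 7 gives

$$2\epsilon=\log\det(I+\delta W^{-1}K_uVK_u^\top)\le\delta\operatorname{Tr}(K_u^\top W^{-1}K_uV)=\delta\operatorname{Tr}(X^{-1}Q_u).$$

For any design,

$$\delta(\mathcal L-C_bH)=\operatorname{Tr}(C_s\,\delta\Sigma_s)+\operatorname{Tr}(C_a\,\delta\Sigma_a)+\epsilon/\delta .$$

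Eq. 14 therefore gives $\limsup\delta(\mathcal L^*-C_bH)\le f(W)$. Because $f$ is continuous where it is finite, this upper limit is at most $\inf_{W\succeq0}f(W)$. The three terms in the last display are nonnegative, so $\epsilon/\delta$ and $\delta\Sigma_s$ are bounded over optimal designs. So is $\delta\Sigma_a$, again because $Ea=s'-Ds-w$.

*Lower bound.* Suppose that $\delta\Sigma_a\to W$ along optimal designs. By Eq. 14, $\delta\Sigma_u\to X(W)$. Eq. 10 then gives $\liminf\epsilon/\delta\ge\frac12\operatorname{Tr}[X(W)^{-1}Q_u]$, where the right side is infinite if $X(W)$ is singular. Hence

$$f(W)\le\liminf\delta(\mathcal L^*-C_bH)\le\inf f .\qquad∎$$

**Lemma 6.** *Suppose also that the decaying eigenvalues of $D$ are simple. For all $C_a$ outside a null set of symmetric matrices, $(D,EW^{1/2})$ is controllable for every minimizer $W$ of $f$.*

*Proof.* At a minimizer, $X(W)\succ0$, so $W\ne0$. If controllability fails, then $y^*EW=0$ for some left eigenvector $y$ of $D$. Its eigenvalue cannot be growing, since that would make $X(W)$ singular.

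Up to scale, there are finitely many left eigenvectors with decaying eigenvalues. Each has $E^\top y\ne0$, because $(D,E)$ is controllable. Taking a nonzero real or imaginary part of $E^\top y$, we find that $Wh=0$ for one of finitely many fixed real vectors $h\ne0$.

The function $f$ is smooth near $W$. First-order optimality on the semidefinite cone shows that $\Omega=\nabla f(W)$ satisfies $\Omega W=0$. Fix $h$ and the rank $\ell\ge1$ of $W$. The pairs $(W,\Omega)$ with $W\succeq0$ of rank $\ell$, $Wh=0$, $X(W)\succ0$, $\Omega$ symmetric and $\Omega W=0$ form a manifold of dimension

$$\Big[(m-1)\ell-\frac{\ell(\ell-1)}2\Big]+\frac{(m-\ell)(m-\ell+1)}2=\frac{m(m+1)}2-\ell .$$

The equation $\Omega=\nabla f(W)$ expresses $C_a$ as a smooth function of $(W,\Omega)$. The exceptional matrices $C_a$ thus lie in finitely many smooth images of manifolds of dimension below $m(m+1)/2$. These images are null sets. ∎

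We can now summarize. Under (A), (B) or (C), uniformly over optimal designs,

$$\|P^{-1}\|\to0 . \tag{15}$$

If $D$ is hyperbolic, then more precisely

$$\|P^{-1}\|=O(\delta),\qquad\|\Sigma_s\|+\|\Sigma_a\|=O(1/\delta). \tag{16}$$

Under (A) or (B), these statements follow from $\epsilon\to0$ and Lemmas 3 and 5. Under (C), any sequence of optimal designs with $\delta\to0$ has a subsequence on which $\delta\Sigma_a$ tends to a minimizer of $f$. Along it, Eq. 11 and Lemma 6 keep the least eigenvalue of $\delta P$ away from zero. This gives $\|P^{-1}\|=O(\delta)$, and Lemma 5 gives the rest.

### Building the twin and the family

*Proof of Theorem 2.* By Eq. 15, every optimal design has $P\succ R$ once $C_b$ is large. Eq. 7 then gives $K^\top N^{-1}K\prec R^{-1}$, which is equivalent to $KRK^\top\prec N$.

Start an agent from the distribution of such a design. Its next memory is

$$b'=(\Phi K'+\Psi)s'+\Phi r+\Psi v+\nu ,$$

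and the four terms are independent. The agent therefore preserves $\Sigma$ exactly when

$$\Psi=K-\Phi K',\qquad \Phi F\Phi^\top+\Psi R\Psi^\top+Z=N. \tag{17}$$

*Part (b).* One solution of Eq. 17 is $\Phi=0$, $\Psi=K$, $Z=N-KRK^\top$. Its transition matrix

$$M_0=\begin{bmatrix}I\\K\end{bmatrix}\begin{bmatrix}D&EL\end{bmatrix}$$

has characteristic polynomial $z^p\det(zI-A)$. This agent is admissible and has loss $\mathcal L^*$. It follows that optimal agents exist, that their designs are optimal, and that each has a twin. By Lemma 1, the eigenvalues of $A$ tend to the $\alpha_i$.

Let $D$ be hyperbolic. Since $LKP(LK)^\top\preceq\Sigma_a$, Eq. 16 shows that $LK$ is bounded. On a plant $(D',E')$, the nonzero poles of the twin are eigenvalues of $D'+E'LK$. The spectral radius is uniformly continuous on bounded sets, and $\max_i|\alpha_i|<1$. This gives the fixed neighborhood.

*Part (c).* Take a reduced optimal design and set $Z=0$. Following ref. 1, we complete the square in Eq. 17. Put

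$$F_2=F+K'RK'^\top,\qquad\Phi_c=KRK'^\top F_2^{-1},\qquad\xi=N-KRK^\top+\Phi_cF_2\Phi_c^\top\succ0 .$$

Eq. 17 becomes $(\Phi-\Phi_c)F_2(\Phi-\Phi_c)^\top=\xi$, whose solutions are

$$\Phi_\Theta=\Phi_c+\xi^{1/2}\,\Theta\,F_2^{-1/2},\qquad\Theta\in O(p). \tag{18}$$

We check that every solution is admissible. By Eq. 13, its poles lie in the closed disc. Suppose that $y^*M=\mu y^*$ with $|\mu|=1$ and $y=(y_1,y_2)\ne0$. Then $y^*\Upsilon y=0$, which forces $y_2^*\Psi=0$ and $y_1=0$. The variable $x=y_2^*b$ thus evolves as $x'=\mu x$.

Consider the residuals of $s$ and $a$ after regression on the real and imaginary parts of $x$. They are balanced, because

$$\operatorname{Cov}(s'\mid x)=\operatorname{Cov}(s'\mid x')=\operatorname{Cov}(s\mid x).$$

Their information is $\mathcal I(s;a\mid x)\le\mathcal I(s;b)$, since $a$ and $x$ are functions of $b$. Their action cost is no larger than before. Their state cost is strictly smaller unless $\mathbb E[s\mid x]=0$, so optimality forces $\mathbb E[s\mid x]=0$. Then $\mathbb E[s'\mid x]=\mathbb E[s'\mid x']=0$, and so $EL\,\mathbb E[b\mid x]=0$. As $EL$ is injective, $x=y_2^*\,\mathbb E[b\mid x]=0$. This contradicts $\Sigma\succ0$. Hence all members of the family are admissible and optimal.

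To prove Eq. 4, write the transition matrix of an agent with $\Psi=K-\Phi K'$ as

$$M(\Phi)=M_0+\begin{bmatrix}0\\I\end{bmatrix}\Phi B,\qquad B=\begin{bmatrix}-K'D&I-K'EL\end{bmatrix}.$$

For large $|z|$, the matrix determinant lemma gives

$$\chi_\Theta(z)=\det\big(zI-M(\Phi_c)\big)\,\det\big(I-\Theta\,\Xi(z)\big),$$

where $\Xi(z)$ does not depend on $\Theta$. The last factor has Haar mean one. Indeed, multiplying the rows of $\Theta$ by independent random signs preserves Haar measure, and it makes every nonempty principal minor of $\Theta\,\Xi(z)$ average to zero. Thus $\mathbb E_\Theta\chi_\Theta$ is the characteristic polynomial of $M(\Phi_c)$.

Since $r=B\left[\begin{smallmatrix}s\\b\end{smallmatrix}\right]-K'w$, we have $B\Sigma B^\top\preceq F\preceq F_2$. Since $F_2\succeq K'RK'^\top$, we have $\Phi_cF_2\Phi_c^\top\preceq KRK^\top$. By Eqs. 7 and 15,

$$\big\|\Sigma^{-1/2}\big(M(\Phi_c)-M_0\big)\Sigma^{1/2}\big\|_F^2\le\operatorname{Tr}(N^{-1}KRK^\top)\le\operatorname{Tr}(P^{-1}R)\to0 .$$

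The matrix $\Sigma^{-1/2}M_0\Sigma^{1/2}$ is a contraction of size at most $n+m$. So the characteristic polynomials of $M(\Phi_c)$ and $M_0$ differ by $o(1)$, and Lemma 1 gives Eq. 4.

By Eqs. 12 and 15, $|\det M(\Phi_\Theta)|\to1$ uniformly in $\Theta$. The determinant therefore has constant sign on each component of $O(p)$. Its mean tends to zero by Eq. 4, so the two signs differ. A real matrix with negative determinant has a negative real eigenvalue. Here the modulus of that eigenvalue lies between $|\det M|$ and $1$, so the eigenvalue tends to $-1$.

*Part (a).* Existence follows from (c). Eqs. 12 and 15 give $\gamma\to0$ for optimal noise-free agents of every order. For hyperbolic $D$, Eq. 16 and the two bounds of Lemma 4 place $\gamma$ between constant multiples of $\delta$.

For the convex hull, let $\tilde M$ represent $M$ in the coordinates $(\Sigma_s^{-1/2}s,\,N^{-1/2}\eta)$. These coordinates have identity covariance, so $\tilde M$ is a contraction. Its upper left block is $\Sigma_s^{-1/2}A\Sigma_s^{1/2}$. The eigenvalues of $A$ therefore lie in the numerical range of $\tilde M$.

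In a Schur form of $\tilde M$, the strictly triangular part has squared Frobenius norm

$$\|\tilde M\|_F^2-\sum_j|\mu_j|^2\le\sum_j(1-|\mu_j|^2)\le2\gamma .$$

Hence the numerical range lies within $\sqrt{2\gamma}$ of the convex hull of the poles. Lemma 1 completes the proof. ∎

### Locating the spectral lines

*Proof of Theorem 3.* A reduced design has $p=1$, and we can rescale $b$ so that $L=1$. Theorem 2(c) and its proof give the pairs, the opposite signs, and

$$\chi_++\chi_-\to2zq .$$

*The poles and gains.* Let $(\bar\chi_+,\bar\chi_-)$ be any limit point of $(\chi_+,\chi_-)$. Both polynomials are real and monic, with all roots on the unit circle and constant terms $\pm1$. Hence $z^{n+1}\bar\chi_\pm(1/z)=\pm\bar\chi_\pm(z)$. Reversing the coefficients in $\bar\chi_++\bar\chi_-=2zq$ gives

$$\bar\chi_+-\bar\chi_-=2q^* .$$

Solving these two equations proves Eq. 5.

Block elimination in Eq. 1 gives

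$$\chi(z)=(z-\Phi)d(z)-z\,\Psi\operatorname{adj}(zI-D)E .$$

Setting $z=0$ yields the limit of $\Phi_\pm$. By controllability, the linear map $\Psi\mapsto\Psi\operatorname{adj}(zI-D)E$ into polynomials is injective. So $\Psi_\pm$ also converges, to a limit determined by $(D,E)$.

*The lines.* A factor $(z-\alpha_i)/(1-\bar\alpha_iz)$ with $|\alpha_i|=1$ is a unimodular constant. Thus $z\mathcal B(z)$ is a Blaschke product of degree $k+1$. On the circle, its argument increases at the rate

$$1+\frac{z\mathcal B'(z)}{\mathcal B(z)}=1+\sum_{|\alpha_i|<1}\frac{1-|\alpha_i|^2}{|z-\alpha_i|^2}.$$

It therefore takes the values $-1$ and $1$ alternately, $k+1$ times each. This accounts for all points of $\Lambda_\pm$ and proves that the sets interlace. Taking residues gives

$$\frac{q(z)}{\bar\chi_\pm(z)}=\frac{\mathcal B(z)}{z\mathcal B(z)\pm1}=\sum_{\zeta\in\Lambda_\pm}\frac{\pi_\zeta}{z-\zeta}. \tag{19}$$

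Letting $z\to\infty$ shows that $\sum_\zeta\pi_\zeta=1$.

*The weights.* Fix a sign and use the coordinates of $\tilde M$. Let $\mathbf e$ be the last basis vector, and let $\mathbf h$ be the unit vector that reads off $a/\sqrt{\Sigma_a}$. In the original coordinates, $\mathbf e$ is the point $s=0$, $a=\sqrt N$. Cramer's rule, applied to $\tilde M$ and to $M$ respectively, gives

$$\mathbf e^\top(zI-\tilde M)^{-1}\mathbf e=\frac{\det(zI-A)}{\chi(z)},\qquad
\mathbf h^\top(zI-\tilde M)^{-1}\mathbf e=e^{-\mathcal I}\,\frac{d(z)}{\chi(z)} .$$

Pass to a subsequence on which $\tilde M\to U$ and $\mathbf h\to\bar{\mathbf h}$. The matrix $U$ is a contraction with $|\det U|=1$, so it is orthogonal. Let $\Pi_\zeta$ be its spectral projections.

For $|z|>1$, the two functions above tend to $q/\bar\chi_\pm$ and $(e^{-H}d/q)\,(q/\bar\chi_\pm)$. After cancellation, $e^{-H}d/q$ has modulus one on the circle. Comparing residues with Eq. 19 gives

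$$\|\Pi_\zeta\mathbf e\|^2=\pi_\zeta=|\bar{\mathbf h}^\top\Pi_\zeta\mathbf e|\qquad(\zeta\in\Lambda_\pm).$$

By the Cauchy–Schwarz inequality, $\|\Pi_\zeta\bar{\mathbf h}\|^2\ge\pi_\zeta$. The weights sum to one and $\bar{\mathbf h}$ is a unit vector. So equality holds, and $\bar{\mathbf h}$ has no other spectral component.

The autocorrelation of the action at lag $j\ge0$ is $\mathbf h^\top\tilde M^j\mathbf h$, and it tends to $\sum_\zeta\pi_\zeta\zeta^j$. This limit does not depend on the subsequence. Convergence of all Fourier coefficients proves Eq. 6. ∎

### Solving the scalar example

Every design has $\Sigma_s\ge P'=4P+1$, with equality exactly when $a=-2\,\mathbb E[s\mid b]$. Hence $\mathcal L^*$ is the minimum of $4P+1+600\log(4+1/P)$. The minimizer satisfies $P(4P+1)=150$, so $P=6$. It follows that

$$\Sigma_s=25,\qquad\Sigma_a=F=76,\qquad K=-1.52,\qquad K'=0,\qquad N=18.24 .$$

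Eq. 17 becomes $\Psi=-1.52$ and $76\,\Phi^2+Z=15.9296$. On a plant with coefficient $D'$, the characteristic polynomial is $z^2-(D'+\Phi+\Psi)z+D'\Phi$. Its roots give the table.
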